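# THE OPTIMAL RATE OF SCALAR CORRECTIONS IN THE PROXIMAL ALTERNATING DIRECTION METHOD FOR WEAKLY COUPLED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The proximal alternating direction method (PADM) of Xu and Han computes a predictor by one Gauss–Seidel sweep and then moves towards it. We study all methods that use this predictor, with fixed parameters, and combine the resulting directions with scalar coefficients. The problems are continuous, are monotone on the product of the two constraint sets, and have a primal-dual solution. We prove that the optimal dimension-free worst-case residual after $N$ sweeps has exact order $N^{-\nu}$, where $\nu\in(0,1)$ is an explicit function of two constants measuring the coupling. The lower bound holds for linear problems and arbitrary adaptive coefficients. It is attained, for every strength of the coupling, by a convergent method with weights of fractional order. We also give a monotone linear example on which the original PADM diverges for all admissible fixed parameters.

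**Key words:** *proximal alternating direction method, weakly coupled variational inequality, correction step, lower complexity bound*

**Mathematics Subject Classification:** *65K15, 47H05, 49J40, 90C60*

## 1 Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets. A weakly coupled variational inequality (VI) has the operator $(h(x)+Gy,\ g(x,y))$, with $h$ and $g$ continuous and $G\in R^{n\times m}$, and the feasible set $\Omega=\{(x,y)\in X\times Y\mid Ax+By=b\}$. With a multiplier $\lambda\in R^r$, the problem is to find $\omega^*\in W=X\times Y\times R^r$ such that

$$(\omega-\omega^*)^TF(\omega^*)\ge0\quad\forall\omega\in W,\qquad F(x,y,\lambda)=\begin{pmatrix}h(x)+Gy-A^T\lambda\\ g(x,y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.1}$$

We denote its solution set by $W^*$. Such problems arise from two-person games with a shared linear constraint.

Xu and Han [21] proposed a proximal alternating direction method (PADM) for (1.1). Fix symmetric positive definite matrices $Q$ and $H$. The predictor $T\omega=\tilde\omega\in W$ of a point $\omega=(x,y,\lambda)$ is defined by

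$$(x'-\tilde x)^T\{h(\tilde x)+Gy-A^T(\lambda-H(A\tilde x+By-b))+\tilde x-x\}\ge0\quad\forall x'\in X,\tag{1.2}$$

$$(y'-\tilde y)^T\{g(\tilde x,\tilde y)-B^T(\lambda-H(A\tilde x+B\tilde y-b))+Q(\tilde y-y)\}\ge0\quad\forall y'\in Y,\tag{1.3}$$

$$\tilde\lambda=\lambda-H(A\tilde x+B\tilde y-b).\tag{1.4}$$

The residual $d(\omega)=\omega-T\omega$ provides both the stopping test and the correction step

$$\omega_{k+1}=\omega_k-\alpha_kd(\omega_k).\tag{1.5}$$

Theorem 4.1 of [21] asserts convergence under monotonicity alone. Example 1 below shows that this is false, and that no choice of $Q$, $H$ and $\alpha_k\ge0$ restores it. We therefore ask what the best possible correction of this kind can achieve. A *scalar correction method* is any rule satisfying

$$\omega_k\in\omega_0+\operatorname{span}\{d(\omega_0),\dots,d(\omega_{k-1})\},\qquad k\ge1.\tag{1.6}$$

The coefficients may have either sign and may depend on the whole problem. This covers (1.5), as well as inertial, Halpern and Anderson schemes applied to $T$.

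The answer depends on two numbers $\gamma>0$ and $0\le\beta<1$ such that

$$G^TG\preceq\gamma^2(Q+B^THB),\qquad B^THB\preceq\beta^2(Q+B^THB).\tag{1.7}$$

Such numbers exist for all data. Consider the problems that satisfy (1.7), are monotone on $X\times Y$ and have $W^*\neq\emptyset$. We prove that the best dimension-free guarantee for the residual after $N$ predictor evaluations has exact order

$$N^{-\nu},\qquad \nu=\frac2\pi\arctan\sqrt{\frac4{\gamma^2}-\frac{\beta^2}{\gamma^2+\beta^2}}.\tag{1.8}$$

The exponent is always below $1$, so every positive coupling bound costs a power of $N$. It is always positive, so the proximal terms need not dominate the coupling. For example, without a linear constraint, the condition $Q\succeq G^TG$ of [21, Remark 4] gives $\nu=\frac2\pi\arctan2\approx0.705$.

When $G=0$, the map $T$ is nonexpansive in a suitable norm. Halpern's iteration then gives a residual $O(1/N)$ [11]. This order is optimal for nonexpansive maps [18]; see [8] for Anderson acceleration of resolvents. When $G\neq0$, the map $T$ need not be nonexpansive in any norm.

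For games, Börgens and Kanzow [3] showed that the direct alternating direction method can fail with two players. They proved convergence of a sufficiently regularized version under partial strong monotonicity and Lipschitz conditions. Latafat, Tatarenko and Bemporad [9] showed that relaxing simultaneous regularized best responses fails on a bilinear game. Under monotonicity alone, convergence is obtained in [6] and [9] by inserting the coupling operator into the correction, with proximal terms that dominate it. Those corrections lie outside (1.6), and our lower bound does not apply to them. For scalar corrections of (1.2)–(1.4), we know of no earlier method that converges under monotonicity alone, and of no lower bound larger than order $1/N$.

Section 2 describes a method attaining (1.8). Section 3 establishes its contractive properties, and Section 4 proves its convergence and rate. Section 5 contains the examples and the lower bound, and Section 6 concludes. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma,\beta$ and may change from line to line. For complex vectors we write $\langle u,v\rangle=\operatorname{Re}\bar u^Tv$.

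## 2 The Method

As in [21], we use the norm $\|\omega\|_M=\sqrt{\omega^TM\omega}$, where

$$M=\operatorname{diag}(I,\ Q+B^THB,\ H^{-1}).$$

Let $\mathcal P(\gamma,\beta)$ be the class of problems (1.1) of any dimension, together with matrices $Q,H$, that satisfy (1.7) and the following.

**Assumption:**

(1) The operator $(h(x)+Gy,\ g(x,y))$ is monotone on $X\times Y$.

(2) $W^*\ne\emptyset$.

The subproblems (1.2) and (1.3) are then strongly monotone. Hence $T$ is defined on all of $R^{n+m+r}$, and its fixed point set is $W^*$. Put

$$\kappa=\frac{\gamma^2}{\gamma^2+\beta^2},\qquad\chi=\kappa\beta^2,\qquad\varphi=\frac{\pi\nu}2,\qquad\tau=\frac{\kappa\cos^3\varphi}{127+4\gamma^2}.\tag{2.1}$$

We shall use the identities

$$\chi=\gamma^2(1-\kappa)=\gamma^2(1-\kappa)^2+\beta^2\kappa^2,\qquad\gamma\tan\varphi=\sqrt{4-\chi}.\tag{2.2}$$

Let $V\omega=\omega-\tau d(\omega)$. This is (1.5) with a constant step size.

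For $0<\varepsilon<1$, define $\eta\in(0,1)$ by $\eta^{-\nu}+\eta^{-\nu^2}=2/\varepsilon$. Define weights $a_i$ by

$$\sigma(z):=\frac\varepsilon2\left(\xi^\nu+\xi^{\nu^2}\right)=1-\sum_{i\ge1}a_iz^i,\qquad\xi=\frac{1-(1-\eta)z}\eta.\tag{2.3}$$

The binomial series shows that $a_i>0$. Setting $z=1$ gives $\sum_ia_i=1-\varepsilon$. The constant $K_0=K_0(\gamma,\beta)$ below is fixed in Theorem 3.4.

**Fractional PADM:**

**Step 1.** Choose $\omega_0$. Set $\omega^{(0)}=u^{(0)}=\omega_0$ and $s=1$.

**Step 2.** Begin round $s$ with $j=0$, $p_0=\omega_0$ and $\bar u_{-1}=u^{(s-1)}$.

**Step 3.** Take $\eta$ and $a_i$ for $\varepsilon=2^{j-s}$, and let $K=\lceil K_0/\eta\rceil$. With $p=p_j$ and $v_k=\bar u_{j-1}$ for $k<0$, compute

$$v_k=V\Big(\varepsilon p+\sum_{i\ge1}a_iv_{k-i}\Big)\tag{2.4}$$

for $k=0,\dots,K-1$.

**Step 4.** Set $\bar u_j=\frac1K\sum_{k=0}^{K-1}v_k$ and $p_{j+1}=\frac12(p_j+\bar u_j)$. If $j+1<s$, increase $j$ by one and return to Step 3.

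**Step 5.** Output $\omega^{(s)}=p_s$ and set $u^{(s)}=\bar u_0$. Increase $s$ by one and return to Step 2.

**Remark 1:** Each use of (2.4) costs one predictor evaluation. The terms with $i>k$ combine into a single term. Every point produced is a convex combination of $\omega_0$ and earlier predictors, so the method satisfies (1.6).

**Remark 2:** Monotonicity is assumed in [21] only on $\Omega$, but is applied there to predictors, which need not lie in $\Omega$. Our upper bound uses monotonicity on $X\times Y$. The examples in Section 5 are monotone on the whole space, so they apply under either assumption.

**Remark 3:** The recursion (2.4) is a mean value iteration in the spirit of Mann [13]. Its weights come from discrete fractional calculus [12], and are suggested by the sector stability of fractional equations [14]. Step 4 adapts the recursive regularization of Allen-Zhu [1]; see also [5].

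## 3 Contractive Properties

Replace $y$ by $(Q+B^THB)^{1/2}y$ and $\lambda$ by $H^{-1/2}\lambda$. Multiply $g$ by $(Q+B^THB)^{-1/2}$ and the linear constraint by $H^{1/2}$. This preserves monotonicity and the form of the predictor. In Sections 3 and 4 we may therefore assume

$$H=I,\qquad Q=I-B^TB,\qquad M=I,\qquad\|G\|\le\gamma,\qquad\|B\|\le\beta.$$

Write $d(\omega)=(d_x,d_y,d_\lambda)$ and use the auxiliary multiplier $\hat\lambda=\tilde\lambda-Bd_y$, as in [7]. With $\mathcal N$ denoting the normal cone, (1.2)–(1.4) become

$$\begin{aligned}d_x-Gy+A^T\hat\lambda&\in h(\tilde x)+\mathcal N_X(\tilde x),\\ d_y+B^T\hat\lambda&\in g(\tilde x,\tilde y)+\mathcal N_Y(\tilde y),\\ d_\lambda&=A\tilde x+B\tilde y-b.\end{aligned}\tag{3.1}$$

For real or complex vectors $e$ and $d$, define

$$\begin{aligned}q_1(e,d)&=\langle e,d\rangle-\langle e_x,Gd_y\rangle-\langle d_\lambda,Bd_y\rangle,\\ q_2(e,d)&=\langle e_x,d_x-G(e_y+d_y)\rangle+\langle d_\lambda-Be_y,\ e_\lambda-Bd_y\rangle.\end{aligned}$$

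**Lemma 3.1.** *For any $\omega,\omega'$, the increments $e=T\omega-T\omega'$ and $d=d(\omega)-d(\omega')$ satisfy $q_1(e,d)\ge0$ and $q_2(e,d)\ge0$.*

*Proof.* The increments of $y$ and $\hat\lambda$ are $e_y+d_y$ and $e_\lambda-Bd_y$, and $Ae_x+Be_y=d_\lambda$. By (3.1), Assumption (1) and monotonicity of normal cones,

$$0\le\langle e_x,d_x-Gd_y\rangle+\langle e_y,d_y\rangle+\langle Ae_x+Be_y,\ e_\lambda-Bd_y\rangle=q_1(e,d).$$

Fixing $y$ in Assumption (1) shows that $h$ is monotone on $X$. The first line of (3.1) thus gives

$$0\le\langle e_x,d_x-G(e_y+d_y)\rangle+\langle Ae_x,\ e_\lambda-Bd_y\rangle=q_2(e,d).\qquad\square$$

The second inequality relies on the weak coupling, and both are needed to obtain (1.8). For $\Lambda\in\mathbb C$, put $a=\operatorname{Re}\Lambda$, $U=\bar e_x^{\,T}Ge_y$ and $U'=\langle e_\lambda,Be_y\rangle$. Substitution gives

$$\begin{aligned}q_1(e,-\Lambda e)&=-a\|e\|^2+\operatorname{Re}(\Lambda U)-|\Lambda|^2U',\\ q_2(e,-\Lambda e)&=-a\big(\|e_x\|^2+\|e_\lambda\|^2+\|Be_y\|^2\big)-\operatorname{Re}((1-\Lambda)U)-(1+|\Lambda|^2)U'.\end{aligned}\tag{3.2}$$

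Define

$$\rho(z)=\operatorname{Re}z\,\sin\varphi-|\operatorname{Im}z|\cos\varphi=|z|\sin(\varphi-|\arg z|).$$

This function is concave and positively homogeneous. The set $\Sigma=\{\rho>0\}$ is the open sector $|\arg z|<\varphi$.

**Lemma 3.2.** *Let $\sigma\in\Sigma$ with $|\sigma|\le2$. For complex vectors $v,f$, put $d=(f-\sigma v)/\tau$ and $e=v-(1-\tau)d$. Then*

$$q_1(e,d)+\frac\kappa\tau(\operatorname{Re}\sigma)\,q_2(e,d)\le-c\rho(\sigma)\|v\|^2+\frac C{\rho(\sigma)}\|f\|^2.\tag{3.3}$$

*Proof.* The terms on the left that involve $f$ are bounded by $C(\|v\|\|f\|+\|f\|^2)$. By Young's inequality and $\rho(\sigma)\le2$, it suffices to treat $f=0$.

Put $\ell=\sigma/\tau$, $\psi=\arg\ell$ and $\mu=\kappa\operatorname{Re}\ell$. For $0\le t\le\tau$, define

$$\Lambda=(\ell^{-1}+1-t)^{-1},\qquad a=\operatorname{Re}\Lambda,\qquad\zeta=\mu(\Lambda^{-1}-1),$$

$$\Psi(t)=4(1+\mu)\frac{a^2}{|\Lambda|^2}-\gamma^2|1-\zeta|^2-\beta^2|\Lambda(1-\zeta)-\zeta|^2.$$

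We first prove

$$\Psi(\tau)\ge\frac\Delta2,\qquad\Delta:=(4-\chi)\cos^2\psi-\gamma^2\sin^2\psi.\tag{3.4}$$

Conjugating $\ell$ does not change $\Psi$, so we may take $0\le\psi<\varphi$ here. By (2.2),

$$\Delta=\frac{\gamma^2\sin(\varphi-\psi)\sin(\varphi+\psi)}{\cos^2\varphi}\ge c\sin(\varphi-\psi).\tag{3.5}$$

At $t=0$ we have $\Lambda=(\ell+|\ell|^2)/|1+\ell|^2$. Hence $|\Lambda|^2\le a\le1$, $|\Lambda|\le|\ell|$ and $0\le\operatorname{Im}\Lambda\le a\tan\psi$. Moreover,

$$\frac{a^2}{|\Lambda|^2}=1-|1-\Lambda|^2\sin^2\psi\ge\cos^2\psi+a\sin^2\psi.$$

Since $\zeta=\kappa\cos\psi\,\exp(-i\psi)$, we have $|1-\zeta|^2=\sin^2\psi+(1-\kappa)^2\cos^2\psi$, and

$$\begin{aligned}|\Lambda(1-\zeta)-\zeta|^2&=\kappa^2\cos^2\psi+|\Lambda|^2|1-\zeta|^2-2a\kappa(1-\kappa)\cos^2\psi+2\kappa\operatorname{Im}\Lambda\,\cos\psi\sin\psi\\&\le\kappa^2\cos^2\psi+3a\sin^2\psi+|\Lambda|^2\cos^2\psi.\end{aligned}$$

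Using (2.2) and $\beta<1$, we obtain

$$\Psi(0)\ge\Delta+4\mu\cos^2\psi+a\sin^2\psi-|\Lambda|^2\cos^2\psi.$$

If $\gamma\ge1$, then $\kappa\ge\frac12$, and both $2\mu$ and $a$ are at least $|\Lambda|\cos\psi$. Thus

$$2\mu\cos^2\psi+a\sin^2\psi\ge|\Lambda|\cos\psi\ge|\Lambda|^2\cos^2\psi.$$

If $\gamma<1$, then $\Delta\ge a\Delta\ge a(3\cos^2\psi-\sin^2\psi)$. Thus

$$\tfrac12\Delta+a\sin^2\psi\ge a\cos^2\psi\ge|\Lambda|^2\cos^2\psi.$$

In both cases,

$$\Psi(0)\ge\tfrac12\Delta+2\mu\cos^2\psi\ge\tfrac12\Delta+2\kappa|\ell|\cos^3\varphi.$$

For $0\le t\le\tau$ we have $|\Lambda|\le\min\{|\ell|,2\}$ and $|\zeta|\le3$. The derivatives in $t$ satisfy $\Lambda'=\Lambda^2$, $\zeta'=-\mu$ and $|(\arg\Lambda)'|\le|\Lambda|$. The three terms of $\Psi$ therefore have derivatives bounded by $12|\ell|$, $8\gamma^2|\ell|$ and $242|\ell|$. The choice of $\tau$ in (2.1) now gives (3.4).

Finally take $t=\tau$. Then $d=-\Lambda e$ and $e=(1+(1-\tau)\ell)v$, so $\|e\|\ge\|v\|$. Put

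$$a'=(1+\mu)a,\qquad k_1=\frac{(1+\mu)\Lambda-\mu}{2a'},\qquad k_2=\frac{(1+\mu)|\Lambda|^2+\mu}{2a'}.$$

Note that $2a'k_1=\Lambda(1-\zeta)$ and

$$(2a'k_2)^2-4aa'\mu=|(1+\mu)\Lambda^2-\mu|^2=|\Lambda|^2|\Lambda(1-\zeta)-\zeta|^2.$$

Completing squares in (3.2) therefore yields

$$-(q_1+\mu q_2)\ge a'\|e_x-k_1Ge_y\|^2+a'\|e_\lambda+k_2Be_y\|^2+\frac{|\Lambda|^2}{4a'}\Psi(\tau)\|e_y\|^2.$$

Since $\Lambda\in\Sigma$ and $|\ell|\le2/\tau$, both $a'$ and $|\Lambda|$ lie between $c|\ell|$ and $C|\ell|$, and $|k_1|,|k_2|\le C$. By (3.4) and (3.5), the right side is at least $c|\ell|\sin(\varphi-|\psi|)\|e\|^2\ge c\rho(\sigma)\|v\|^2$. □

The next result constructs Browder's regularization path [4] for $V$, although $V$ need not be nonexpansive.

**Corollary 3.3.** *For $0<\varepsilon\le1$ and every $p$, the equation $u=V(\varepsilon p+(1-\varepsilon)u)$ has a unique solution $u=J_\varepsilon p$. The maps $J_\varepsilon$ have a common Lipschitz constant $L=L(\gamma,\beta)$ and fix every point of $W^*$. Moreover, $J_1=V$, and*

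$$J_\varepsilon p=J_{2\varepsilon}\big(\tfrac12p+\tfrac12J_\varepsilon p\big)\qquad(0<\varepsilon\le\tfrac12).\tag{3.6}$$

*Proof.* Let $\Phi=I-(1-\varepsilon)V$. Apply Lemmas 3.1 and 3.2 with $\sigma=\varepsilon$, $v=V\omega-V\omega'$ and $f=\Phi\omega-\Phi\omega'$. This gives

$$\varepsilon\|V\omega-V\omega'\|\le L\|\Phi\omega-\Phi\omega'\|.\tag{3.7}$$

The case $\varepsilon=1$ shows that $V$ is Lipschitz. Also, $\|\omega-\omega'\|\le(1+L/\varepsilon)\|\Phi\omega-\Phi\omega'\|$. Thus $\Phi$ is continuous and injective, with closed range. Its range is open by invariance of domain, so $\Phi$ is bijective.

It follows that $J_\varepsilon p=V\Phi^{-1}(\varepsilon p)$, and (3.7) gives the Lipschitz bound. The other statements follow by substitution in the defining equation. □

**Theorem 3.4.** *Let $0<\varepsilon<1$ and $u=J_\varepsilon p$. Let $v_k=\bar u$ for $k<0$, and define $v_k$ by (2.4) for all $k\ge0$. There is a constant $C_1=C_1(\gamma,\beta)$ such that*

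$$\sum_{k\ge0}\|v_k-u\|^2\le\frac{C_1}\eta\|\bar u-u\|^2.\tag{3.8}$$

*Consequently, for $K_0=C_1(4+2L)^2$ and $K=\lceil K_0/\eta\rceil$,*

$$\Big\|\frac1K\sum_{k=0}^{K-1}v_k-u\Big\|\le\frac{\|\bar u-u\|}{4+2L}.\tag{3.9}$$

*Proof.* We use a multiplier of Zames–Falb type [22] and the homotopy argument of Megretski and Rantzer [15]. See [10] for the use of such tools in optimization.

Let $\omega^\circ=\varepsilon p+(1-\varepsilon)u$. For $t\in[0,1]$ and a square summable sequence $(f_k)_{k\geq0}$, consider

$$\omega_k=\omega^\circ+f_k+t\sum_{i=1}^ka_iv'_{k-i},\qquad v'_k=V\omega_k-u\qquad(k\ge0).\tag{3.10}$$

Set $\omega_k=\omega^\circ$ for $k<0$. Let $e_k=T\omega_k-T\omega^\circ$ and $d_k=d(\omega_k)-d(\omega^\circ)$. Hats denote generating functions, such as $\hat f(z)=\sum_kf_kz^k$. Integrals are over $|z|=1$ with normalized arc length.

*An a priori estimate.* Suppose that $v'$ is square summable, and put $\sigma_t=1-t+t\sigma(z)$. Then

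$$\tau\hat d=\hat f-\sigma_t\hat v',\qquad\hat e=\hat v'-(1-\tau)\hat d.$$

On the unit circle $\operatorname{Re}\xi\ge1$. Hence $|\arg\xi^\nu|<\varphi$ and $|\arg\xi^{\nu^2}|<\nu\varphi$. By (2.3) and concavity of $\rho$,

$$\rho(\sigma)\ge c\varepsilon|\xi|^{\nu^2},\qquad\rho(\sigma_t)\ge c\varepsilon,\qquad|\sigma_t|\le2.\tag{3.11}$$

Apply Lemma 3.1 to the pairs $(\omega_k,\omega^\circ)$ and $(\omega_k,\omega_{k-i})$, and sum over $k$. Parseval's identity gives

$$\int q_1(\hat e,\hat d)\ge0,\qquad\int q_2(\hat e,\hat d)\ge0,\qquad\int|1-z^i|^2q_2(\hat e,\hat d)\ge0\quad(i\ge1).$$

Since

$$\operatorname{Re}\sigma_t=1-t(1-\varepsilon)+\frac t2\sum_{i\ge1}a_i|1-z^i|^2,$$

the integral of $q_1+(\kappa/\tau)(\operatorname{Re}\sigma_t)q_2$ is nonnegative. Lemma 3.2 yields

$$\int\rho(\sigma_t)\|\hat v'\|^2\le C\int\frac{\|\hat f\|^2}{\rho(\sigma_t)}.\tag{3.12}$$

In particular, $\|v'\|_{\ell^2}\le\Gamma\|f\|_{\ell^2}$, where $\Gamma=C/\varepsilon$ does not depend on $t$.

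*Square summability.* At $t=0$, every square summable $f$ produces a square summable $v'$, because $V$ is Lipschitz. Suppose this holds at $t$, and let $t'\in[0,1]$ satisfy $|t'-t|\le1/(2\Gamma)$.

Up to any index $k_0$, the solution $v'$ for $(t',f)$ agrees with the solution for $t$ with the input $f_k+(t'-t)\sum_{i=1}^k a_iv'_{k-i}$, truncated after $k_0$. Therefore its $\ell^2$ norm $S$ on $\{0,\dots,k_0\}$ satisfies $S\le\Gamma\|f\|_{\ell^2}+S/2$. Letting $k_0\to\infty$ proves square summability at $t'$. Finitely many such steps reach $t=1$.

*The actual input.* The sequence $v'_k=v_k-u$ solves (3.10) with $t=1$ and $f_k=(\sum_{i>k}a_i)(\bar u-u)$. Thus

$$\hat f=\frac{\sigma(z)-\varepsilon}{1-z}(\bar u-u),\qquad1-z=\frac{\eta(\xi-1)}{1-\eta}.$$

For $0<\alpha<1$, the inequality $|1-t+t\xi|\ge t|\xi|$ on $0\le t\le1$ gives

$$|\xi^\alpha-1|\le\alpha|\xi-1|\int_0^1(t|\xi|)^{\alpha-1}dt=|\xi-1||\xi|^{\alpha-1}.$$

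Hence $\|\hat f\|\le(\varepsilon/\eta)|\xi|^{\nu-1}\|\bar u-u\|$. From (3.11) and (3.12),

$$\sum_{k\ge0}\|v'_k\|^2\le\frac C{\eta^2}\|\bar u-u\|^2\int|\xi|^{-1-(1-\nu)^2}.$$

At the point $z$ with argument $\vartheta\in[-\pi,\pi]$, we have $|\xi|^2=1+4(1-\eta)\eta^{-2}\sin^2(\vartheta/2)$. If $\eta\le\frac12$, this is at least $1+2\vartheta^2/(\pi\eta)^2$, so the last integral is at most $C\eta$. If $\eta>\frac12$, the integral is at most $1<2\eta$. This proves (3.8). The Cauchy–Schwarz inequality then gives (3.9). □

## 4 Convergence

**Theorem 4.1.** *Apply the fractional PADM to a problem in $\mathcal P(\gamma,\beta)$, and let $D=\operatorname{dist}_M(\omega_0,W^*)$. If exactly $s$ rounds are complete after $N\ge1$ predictor evaluations, then*

$$\|d(\omega^{(s)})\|_M\le CDN^{-\nu}.\tag{4.1}$$

*Moreover, the outputs $\omega^{(s)}$ converge to a point of $W^*$.*

*Proof.* Fix a round $s\ge1$. Put $\varepsilon_j=2^{j-s}$ and $u_j=J_{\varepsilon_j}p_j$ for $j\le s$, and $E_j=\|\bar u_j-u_j\|$ for $j<s$. By (3.6) and (3.9),

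$$\|u_{j+1}-u_j\|\le\frac L2E_j,\qquad E_{j+1}\le\frac{1+L/2}{4+2L}E_j=\frac{E_j}4,\tag{4.2}$$

whenever the terms are defined. The vectors $r_j=\varepsilon_j(p_j-u_j)$ satisfy

$$r_{j+1}-r_j=\varepsilon_j(\bar u_j-u_j)+2\varepsilon_j(u_j-u_{j+1}).$$

Hence $\|r_{j+1}-r_j\|\le(1+L)2^{-s-j}E_0$. Since $J_1=V$, we have $r_s=\tau d(\omega^{(s)})$.

Write $U_s=J_{2^{-s}}\omega_0$, and let $E^{(s)}=\|u^{(s)}-U_s\|$ be the value of $E_0$ in round $s$. Summing over $j$ gives

$$\tau\|d(\omega^{(s)})\|\le2^{-s}\big(\|\omega_0-U_s\|+2(1+L)E^{(s)}\big).$$

If $\omega^*$ is a solution nearest to $\omega_0$, then $\|U_s-\omega^*\|\le LD$. By (3.9), $E^{(1)}\le D$ and

$$E^{(s+1)}\le\frac{E^{(s)}+\|U_{s+1}-U_s\|}{4+2L}.\tag{4.3}$$

Induction gives $E^{(s)}\le D$. Thus $\|d(\omega^{(s)})\|\le C2^{-s}D$. This also holds for $s=0$, because $V$ is Lipschitz.

Since $\eta^{-1}\le(2/\varepsilon)^{1/\nu}$, Step 3 uses at most $C\varepsilon^{-1/\nu}$ evaluations. By geometric summation, the first $s+1$ rounds use at most $C2^{s/\nu}$. Round $s+1$ is incomplete, so $N\le C2^{s/\nu}$, and (4.1) follows.

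We next show that the bounded sequence $U_s$ converges. The points $z_s=2^{-s}\omega_0+(1-2^{-s})U_s$ satisfy

$$\tau d(z_s)=2^{-s}(\omega_0-U_s)\to0.$$

So every cluster point $u$ of $U_s$ lies in $W^*$. For any $u'\in W^*$, multiply $q_1(Tz_s-u',d(z_s))\ge0$ by $\tau2^s$ and pass to the limit along a subsequence. With $e=u-u'$, we get

$$\langle e,\omega_0-u\rangle-\langle e_x,G(\omega_0-u)_y\rangle\ge0.$$

If $u'$ is also a cluster point, exchange $u$ and $u'$ and add the two inequalities. The result is $\|e\|^2\le\langle e_x,Ge_y\rangle$. On the other hand, $q_2(e,0)\ge0$ gives

$$\langle e_x,Ge_y\rangle\le-\langle Be_y,e_\lambda\rangle\le\tfrac12\|e\|^2.$$

Hence $e=0$, and $U_s$ converges to a solution.

Now (4.3) implies $E^{(s)}\to0$. By (4.2),

$$\|\omega^{(s)}-U_s\|\le\tau\|d(\omega^{(s)})\|+\tfrac23LE^{(s)}\to0.\qquad\square$$

## 5 Examples and Lower Bounds

In this section $X$ and $Y$ are whole spaces, $b=0$, and $F$ is linear. Thus $d(\omega)=\Theta\omega$ for a matrix $\Theta$.

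**Example 1:** Let $x\in R^2$ and $y,\lambda\in R$. Take the constraint $x_2-y=0$ and

$$h(x)=\begin{pmatrix}-4x_2\\4x_1\end{pmatrix},\qquad G=\begin{pmatrix}5\\0\end{pmatrix},\qquad g(x,y)=-5x_1.$$

The operator is skew-symmetric, hence monotone, and $W^*=\{0\}$. Let $Q,H>0$ be arbitrary. We also allow both proximal terms to be multiplied by a constant $\delta>0$; compare [21, Remark 1]. With $d=(d_1,\dots,d_4)$, the predictor equations are

$$\begin{aligned}-4\tilde x_2+5\tilde y&=\delta d_1-5d_3,&\qquad4\tilde x_1-\tilde\lambda&=\delta d_2+Hd_3,\\-5\tilde x_1+\tilde\lambda&=\delta Qd_3,&\tilde x_2-\tilde y&=d_4/H.\end{aligned}$$

Solving for $\tilde\omega$ and using $\omega=\tilde\omega+d$, we find

$$\Theta^{-1}=\begin{pmatrix}1&-\delta&-\delta Q-H&0\\ \delta&1&-5&5/H\\ \delta&0&-4&4/H\\0&-5\delta&-4\delta Q-5H&1\end{pmatrix}.$$

Its trace is $-1$ for all parameters. Hence $\Theta$ has an eigenvalue $\theta$ with $\operatorname{Re}\theta<0$. For a left eigenvector $l$ and $\alpha_k\ge0$, the step (1.5) gives

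$$|l^T\omega_{k+1}|=|1-\alpha_k\theta|\,|l^T\omega_k|\ge(1+\alpha_k|\operatorname{Re}\theta|)\,|l^T\omega_k|.$$

So, for $\omega_0$ outside a proper subspace, no nonnegative step sizes give convergence to the solution. If $\sum\alpha_k=\infty$, then $\|\omega_k\|\to\infty$. This includes the step sizes of [21], which are bounded away from zero under its condition $2Q+B^THB\succ G^TG$.

The gap in [21] is in the proof of its Lemma 3.2. That proof uses $(x_k-x^*)^T(x^*-\tilde x_k)\ge-\frac14\|x_k-\tilde x_k\|^2$, which fails when $\tilde x_k=x_k\ne x^*$.

**Example 2:** We construct problems with a prescribed eigenvalue. Identify $R^2$ with $\mathbb C$, so that transposition of a complex scalar becomes conjugation. Let $x,y,\lambda\in\mathbb C$ and

$$G=\gamma,\qquad B=\beta,\qquad H=1,\qquad Q=1-\beta^2.$$

Then $M=I$. Suppose that $\Lambda\neq1$, that $e=(e_x,1,e_\lambda)$ with $e_x\ne0$, and that $q_1(e,d),q_2(e,d)\ge0$ for $d=-\Lambda e$. Put $\hat\lambda=e_\lambda-\beta d_y$. Define $A$, $h(x)=h_1x$ and $g(x,y)=g_1x+g_2y$ by

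$$A=\frac{d_\lambda-\beta}{e_x},\qquad h_1=\frac{d_x-\gamma(1+d_y)+\bar A\hat\lambda}{e_x},$$

$$g_1=-\gamma-\frac{2q_2}{e_x},\qquad g_2=d_y+\beta\hat\lambda-g_1e_x.$$

Then (3.1) holds with $\tilde\omega=e$ and $\omega=e+d$. The identities in the proof of Lemma 3.1 show that

$$\mathcal Q(x,y)=\langle x,h_1x+\gamma y\rangle+\langle y,g_1x+g_2y\rangle$$

satisfies $\mathcal Q(e_x,1)=q_1$ and $\mathcal Q(e_x,0)=q_2$. Since $(\gamma+g_1)e_x=-2q_2$, it follows that

$$\mathcal Q(ze_x,y)=q_2|z-y|^2+q_1|y|^2\ge0\qquad(z,y\in\mathbb C).$$

Thus the problem belongs to $\mathcal P(\gamma,\beta)$. Its matrix $\Theta$ is complex linear, and $\Theta e=\theta e$ with $\theta=-\Lambda/(1-\Lambda)$.

**Lemma 5.1.** *There is $R_0=R_0(\gamma,\beta)>1$ such that every nonzero point of*

$$E=\{0\}\cup\{\theta\ne0\mid R_0-1/\theta\notin\Sigma\}$$

*is an eigenvalue obtained in Example 2. If $\beta=0$, we may take $R_0=2$, $A=0$ and $e=(\pm i,1,0)$.*

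*Proof.* By conjugation, it suffices to consider $\operatorname{Im}\Lambda\ge0$. Choose $e_\lambda=-\kappa\beta/2$, so that $U'=-\chi/2$ in (3.2). Choose $e_x$ by

$$U=\gamma\bar e_x=U_0-t,\qquad U_0=\frac\chi2-\frac{i\gamma}2\sqrt{4-\chi},\qquad0\le t\le1.$$

Then $e_x\ne0$. At $t=0$, (2.2) gives $|e_x|^2=1-\kappa\chi/4$ and $\|e\|^2=2$. It also gives

$$-2a+\operatorname{Re}(\Lambda U_0)=-c_2\rho(\Lambda),\qquad c_2=\frac{\gamma\sqrt{4-\chi}}{2\cos\varphi}.$$

Hence there is $C_2=C_2(\gamma,\beta)\ge1$ such that, for $|\Lambda|\le1$ and $0\le t\le1$,

$$q_1\ge-c_2\rho(\Lambda)-C_2|\Lambda|(t+|\Lambda|),\qquad q_2\ge t-C_2|\Lambda|.$$

Suppose that $\rho(1/\Lambda)\le-C_3$, where $C_3=\max\{C_2,\ C_2(C_2+1)/c_2\}$. Then $|\Lambda|\le1/C_2$, so we may take $t=C_2|\Lambda|$. Since $\rho(\Lambda)=|\Lambda|^2\rho(1/\Lambda)$, both $q_1$ and $q_2$ are nonnegative.

Set $R_0=1+C_3/\sin\varphi$. For $0\ne\theta\in E$, the number $1/\Lambda=1-1/\theta$ satisfies $\rho(1/\Lambda)\le-C_3$, as required.

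If $\beta=0$, take $t=0$ instead. Then $e=(i,1,0)$, $A=0$, and

$$q_1=\gamma\operatorname{Im}\Lambda-2a,\qquad q_2=\gamma\operatorname{Im}\Lambda-a.$$

Both are nonnegative whenever $\rho(\Lambda)\le0$, so $R_0=2$ is admissible. □

We now prove the lower bound. The reduction to a polynomial problem follows Nemirovsky [16]; see also [2] and [17]. The polynomial estimate is a form of Szegő's Markov inequality at a corner [20]. The passage to finitely many points uses the classical characterization of best approximations [19]. We include the short proofs.

**Theorem 5.2.** *Let $\gamma>0$, $0\le\beta<1$ and $N\ge1$. There are a linear problem in $\mathcal P(\gamma,\beta)$ with $n=m=r\le4N+2$ and a point $\omega_0\notin W^*$ such that every sequence satisfying (1.6) obeys*

$$\|d(\omega_N)\|_M\ge\frac{N^{-\nu}}{30R_0}\operatorname{dist}_M(\omega_0,W^*).\tag{5.1}$$

*Proof.* Let $\Pi$ be the set of complex polynomials $P$ of degree at most $N+1$ with $P(0)=0$ and $P'(0)=1$. The set $E$ is compact and infinite. Let $P_*\in\Pi$ minimize $\max_E|P|$, and denote the minimum by $m_N$.

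The function

$$Z(\theta)=\Big(1-\frac1{R_0\theta}\Big)^{1/\nu}$$

maps the complement of $E$ in the Riemann sphere conformally onto the right half-plane, with $Z(\infty)=1$. Thus $P_*\cdot((Z-1)/(Z+1))^{N+1}$ is holomorphic there, including at infinity. The maximum principle gives

$$|P_*(\theta)|\le m_N\left|\frac{Z(\theta)+1}{Z(\theta)-1}\right|^{N+1}\qquad(\theta\notin E).$$

Consider the circle $|\theta|=r_N:=1/(R_0(1+(N+2)^\nu))$. At its points outside $E$ we have $|Z|\ge N+2$. Hence $|P_*|\le\exp(2)\,m_N$ on the whole circle. Cauchy's estimate for $P_*'(0)=1$ gives

$$m_N\ge\exp(-2)\,r_N\ge\frac{N^{-\nu}}{30R_0}.\tag{5.2}$$

Let $E_*=\{\theta\in E\mid|P_*(\theta)|=m_N\}$. This compact set does not contain $0$. The origin of $\mathbb C^N$ lies in the convex hull of the vectors

$$\overline{P_*(\theta)}\,(\theta^2,\dots,\theta^{N+1}),\qquad\theta\in E_*.$$

Otherwise, separation would give $S\in\operatorname{span}\{\theta^2,\dots,\theta^{N+1}\}$ with $\operatorname{Re}(\overline{P_*}S)>0$ on $E_*$. Then $P_*-tS$ would have a smaller maximum on $E$ for small $t>0$.

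By Carathéodory's theorem, the origin is a convex combination of at most $2N+1$ of these vectors, with nodes $\theta_j$ and weights $w_j$. Consequently, for every $P\in\Pi$,

$$\sum_jw_j|P(\theta_j)|^2=m_N^2+\sum_jw_j|(P-P_*)(\theta_j)|^2\ge m_N^2.\tag{5.3}$$

Take the direct sum of the problems given by Lemma 5.1 for the nodes $\theta_j$. Let the $j$th block of $\omega_0$ be the corresponding eigenvector $e$, scaled to length $\sqrt{w_j}$. Then $d(\omega_0)\ne0$ and $\operatorname{dist}_M(\omega_0,W^*)\le\|\omega_0\|=1$.

By induction in (1.6), $\omega_N=p(\Theta)\omega_0$ for a polynomial $p$ of degree at most $N$ with $p(0)=1$. Thus $\|d(\omega_N)\|_M^2$ is the left side of (5.3) for $P(\theta)=\theta p(\theta)$. Now (5.2) gives (5.1). □

Theorems 4.1 and 5.2 together prove (1.8). The next corollary shows that adding a fixed amount of constant momentum cannot repair (1.5), however small $\gamma$ is.

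**Corollary 5.3.** *Consider a rule*

$$\omega_{k+1}=\sum_{j=0}^J\big(s_j\omega_{k-j}-t_jd(\omega_{k-j})\big)$$

*with constant real coefficients, $\sum s_j=1$ and $\sum t_j\ne0$. Every class $\mathcal P(\gamma,\beta)$ contains a linear problem on which the iterates are unbounded for some starting values $\omega_0,\dots,\omega_J$.*

*Proof.* If $\Theta e=\theta e$, the sequence $\omega_k=z^ke$ satisfies the rule when

$$\theta=\theta(z):=\frac{\sum_js_jz^{-j}-z}{\sum_jt_jz^{-j}}.$$

As $w\to0$, we have $\theta(1+w)\sim b_0w^l$ for some $b_0\ne0$ and integer $l\ge1$. For $\operatorname{Re}w>0$, the argument of $-1/(b_0w^l)$ covers an open interval of length at least $\pi>2\varphi$. Hence $\rho(R_0-1/\theta(1+w))\to-\infty$ as $w\to0$ along some ray in $\operatorname{Re}w>0$. For small $w$ on this ray, $\theta(1+w)\in E\setminus\{0\}$ and $|1+w|>1$. Lemma 5.1 completes the proof. □

Larger proximal terms bring $\nu$ closer to $1$, but also increase the ratio of $\|F(T\omega)\|$ to $\|d(\omega)\|$. Even a common proximal coefficient tuned to $N$ and $\|G\|$ cannot give the order $1/N$ for $\|F\|$.

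**Corollary 5.4.** *Let $A=0$, $B=0$ and $Q=I$, and multiply both proximal terms by a constant $\delta>0$. For every $\delta>0$, $\Gamma>0$ and $N\ge2$, there are a monotone linear problem with $\|G\|=\Gamma$ and a point $\omega_0\notin W^*$ such that every scalar correction method satisfies*

$$\|F(T\omega_N)\|\ge\frac{\Gamma\ln N}{60\pi N}\operatorname{dist}(\omega_0,W^*).$$

*Proof.* Take the problem of Theorem 5.2 with $\beta=0$, $\gamma=\Gamma/\delta$ and $R_0=2$, and multiply its operator by $\delta$. With proximal coefficient $\delta$, the predictor is unchanged, and $F(T\omega_N)=\delta(d_x-\gamma d_y,\ d_y,\ 0)$. In each block $d_x=\pm id_y$ and $d_\lambda=0$. Therefore

$$\|F(T\omega_N)\|=\delta\sqrt{1+\gamma^2/2}\,\|d(\omega_N)\|\ge\frac\Gamma{2\cos\varphi}\|d(\omega_N)\|\ge\frac\Gamma{\pi(1-\nu)}\|d(\omega_N)\|.$$

Combine this with (5.1) and $N^{1-\nu}\ge(1-\nu)\ln N$. □

## 6 Conclusions

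The correction step of [21] does not ensure convergence for monotone weakly coupled VIs, but its predictor can be kept. For fixed $Q$ and $H$, scalar corrections solve every problem in $\mathcal P(\gamma,\beta)$, and their optimal dimension-free residual has exact order $N^{-\nu}$ with $\nu$ given by (1.8). Linear problems already attain this worst case, and the upper bound needs no Lipschitz condition on $h$ or $g$.

The fractional PADM serves to show that the lower bound is sharp. Its constants are not optimized, and its storage grows with the required accuracy. The lower bound does not cover methods that change the proximal matrices during the run or correct the three blocks with different coefficients. We have not determined the optimal rates in those models.
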